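# Sharp generalization bounds for incremental search classification algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that the risk of a greedily grown classification tree can be estimated from its own training set. The error of the estimate tends to zero at a polynomial rate, uniformly over all distributions. The tree may have continuous features, any splitting criterion and any depth, and it may fit the training set perfectly. The result holds at every fixed sample size, with no holdout set, no unlabeled data and no stability assumption. A similar result is proved for search-correct algorithms such as the condensed nearest neighbor rule. For exhaustive search the statement can fail, even for smallest consistent trees on the real line.

*Key words and phrases.* Generalization ability, error estimation, classification trees, condensed nearest neighbor rule.

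## 1 Introduction

### 1.1 The risk estimation setup

Let $\mathbf P$ be an unknown distribution on $\mathbb R^d\times\{0,1\}$. The training set $\mathcal S=(Z_1,\dots,Z_l)$ consists of iid examples $Z_i=(X_i,Y_i)$ drawn from $\mathbf P$. A classification algorithm $M$ turns $\mathcal S$ into a classifier $c^M$. The quantity of interest is the risk of this particular classifier,

$$R=\mathbf P\{(x,y):c^M(x)\ne y\}.$$

The overfit is $R$ minus the training error. Since the training error is observed, bounding the overfit and bounding $R$ are the same task.

Suppose that a statistic $\hat R$, computed from $\mathcal S$ and a description of $M$, satisfies

$$\Pr(|\hat R-R|>\epsilon)\le\delta\qquad\text{for every }\mathbf P.\tag{1}$$

Then, with probability at least $1-\delta$, the upper confidence bound (UCB) $\hat R+\epsilon$ lies between $R$ and $R+2\epsilon$. I call such bounds *sharp* if $\epsilon$ and $\delta$ tend to zero as $l$ grows.

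Throughout, $l\ge\max(d,8)$, logarithms are natural, all maps are assumed measurable, and $C$ is an absolute constant whose value may change from line to line.

### 1.2 Sharp bounds for incremental search

Gat [1], following Freund [2] and Langford and Blum [3], bounded the overfit of incremental search algorithms by counting the classifiers that the search is likely to visit. His main examples were greedy classification trees and randomized search-correct classification algorithms (RSCCAs). He left open how sharp the bounds are.

Every step of the search adds to a counting bound. A tree grown to purity on noisy labels may take a number of steps proportional to $l$, and then nothing forces the bound to be near the risk. The same is true of VC bounds for trees [6]. This paper shows that sharp bounds nevertheless exist, and that they are made possible by the local nature of the search.

- **Trees (Theorem 1).** Suppose that each subtree is determined by the training points in its cell and $O(d\log l)$ further bits, and that thresholds are training values or midpoints. Then (1) holds with
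$$\epsilon=C\left(\frac{d^7\log^4 l}{\delta^2\,l}\right)^{1/9}.$$
This covers CART [4], fully grown or pruned, and the best-first growth considered in [1].

- **Search-correct algorithms (Theorem 2).** For a class of RSCCAs that includes the randomized form of Hart's condensed nearest neighbor rule [5], the accuracy is $C(d^2\log^6 l/(\delta^2r))^{1/8}$ on the event that at least $r$ training points are never selected.

- **Exhaustive search (Theorem 3).** Already for $d=1$, there is an algorithm that returns a smallest tree of minimal training error and has no sharp bound of any kind.

Both positive results rest on one observation: an incremental search cannot make use of the exact size of its training set. A subtree does not see the points outside its cell, and an RSCCA does not see the points that it never selects. A fixed sample size can therefore be treated as a random one. For a random sample size, the risk can be estimated by testing the classifiers built from slightly shorter samples.

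Sharp distribution-free bounds go back to Rogers and Wagner [7], who analyzed the leave-one-out estimate for nearest neighbor rules. That method needs stability [8], which the algorithms treated here may lack. For example, the one-leaf tree labeled by the parity of the training labels satisfies the hypothesis of Theorem 1. When the labels are fair coins, its risk is $1/2$ and its leave-one-out error is $0$ or $1$.

Gastpar, Nachum, Shafer and Weinberger [9, 10] ask which algorithms satisfy (1). They show that sufficiently stable algorithms do and that some unstable ones do not. Feldman et al. [11] study the wider problem of estimating probabilities of data-dependent events, and Talwar [12] studies evaluation without access to the training process. For compression schemes, Campi and Garatti [13] give two-sided bounds on the probability that a new example changes the compression. For an RSCCA that runs until it makes no training errors, that probability bounds the risk only from above. I know of no earlier sharp distribution-free bound for greedy trees of unrestricted size with continuous features.

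## 2 Classifiers defined by a sample

This section replaces the continuous feature space by a finite set of representatives.

Fix a rule that assigns at most $l^2$ affine functions on $\mathbb R^d$ to each ordered pair of examples, not necessarily distinct. If the feature vectors of the pair are $x'$ and $x''$, the functions must include $x(k)-x'(k)$ for $k=1,\dots,d$. For the examples below it is enough to add

$$x(k)-\tfrac12\big(x'(k)+x''(k)\big),\qquad x(k)-\tfrac12,\qquad \|x-x'\|^2-\|x-x''\|^2 .$$

For a finite sequence $T$ of examples, let $H(T)$ be the set of functions assigned to its pairs.

**Definition 1** *Two points are $T$-equivalent if every $g\in H(T)$ has the same sign, $-1$, $0$ or $1$, at both. A classifier $c(x)$, or an indicator function $f(x,y)$, is defined by $T$ if its value does not change when $x$ is replaced by a $T$-equivalent point.*

The definition places no restriction on how the equivalence classes are labeled.

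**Lemma 1** *There are finite nonempty sets $G(T)\subset\mathbb R^d$, which depend only on the set of examples in $T$ and increase with it, such that:*

*(a) If $T$ has at most $2l$ terms, then $\log|G(T)|\le Cd\log l$.*

*(b) For all $T$ and $x$, some subsequence $T'$ of at most $2(d+1)$ terms has a point in $G(T')$ that is $T$-equivalent to $x$.*

**Proof:** For $g(x)=a\cdot x+b$, write $\tilde g(w,\lambda)=a\cdot w+b\lambda$. Consider the systems consisting of $\lambda\ge1$ and at most $d+1$ inequalities of the forms $\pm\tilde g\ge1$ and $\pm\tilde g\ge0$, with $g\in H(T)$. For each feasible system, take its solution $(w,\lambda)$ of least Euclidean norm and put $w/\lambda$ in $G(T)$. If $T$ has at most $2l$ terms, there are at most $(16l^4+1)^{d+1}$ systems. This proves (a).

Given $x$, form a larger system containing $\lambda\ge1$ and, for each $g\in H(T)$:

- the inequality $\tilde g\ge1$ if $g(x)>0$;
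- the inequality $-\tilde g\ge1$ if $g(x)<0$;
- both $\tilde g\ge0$ and $-\tilde g\ge0$ if $g(x)=0$.

A large multiple of $(x,1)$ is feasible. If $(w,\lambda)$ is the least-norm solution, then $w/\lambda$ is $T$-equivalent to $x$.

By the Kuhn–Tucker conditions, $(w,\lambda)$ is a nonnegative combination of the normals of the active inequalities. By Carathéodory's theorem for cones, $d+1$ normals suffice. Hence $(w,\lambda)$ is also the least-norm solution of the corresponding inequalities together with $\lambda\ge1$. These involve at most $2(d+1)$ examples. □

## 3 A maximum entropy procedure

This section gives an estimate that is accurate when the sample size is random. Its ingredients are borrowed. Testing each fit on the observations that follow it is Dawid's prequential principle [14]. Maximum entropy under interval constraints is studied in [15]. The entropy count of wrong answers is the one used by Hardt and Rothblum [16], and the exchangeability argument is in the style of Clarkson and Shor [17].

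### 3.1 The procedure

Let $\Pi$ be a fixed, possibly empty, sequence of examples. Let $Z'_1,Z'_2,\dots$ be iid with an unknown distribution $\mathbf Q$, and put $T_t=(\Pi,Z'_1,\dots,Z'_t)$.

For each $t$, let $\mathcal F_t$ be a nonempty list of at most $F$ indicator functions. The list is computed from $T_t$, and each of its members is defined by $T_t$. The $Z'_i$ may carry iid auxiliary marks, in which case $\mathcal F_t$ may also depend on the first $t$ marks.

Fix $\epsilon\in(0,1)$ and a block of sample sizes $t_0\le t<t_1$. Assume that its length $W=t_1-t_0$ is at most $l$, and that $T_{t_1}$ has at most $2l$ terms. Put $h=\lceil\epsilon^{-2}\log(2Fl)\rceil$. For $t$ in the block, the following steps use only $T_t$ and its marks.

- **Support**: Set $G=G(T_{t_0})\times\{0,1\}$.
- **Tests**: For $t_0\le s\le t-h$ and $f\in\mathcal F_s$, compute
$$\mu_s(f)=\frac1h\sum_{i=s+1}^{s+h}f(Z'_i).$$
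- **Constraints**: Let $\mathcal K_t$ be the set of distributions $q$ on $G$ such that $|\mathbf E_qf-\mu_s(f)|\le2\epsilon$ for all these $s$ and $f$.
- **Estimate**: Let $q_t$ be the member of $\mathcal K_t$ with the largest entropy. If $\mathcal K_t$ is empty, let $q_t$ be uniform.

The error on the current list, which has not yet been tested, is

$$e_t=\max_{f\in\mathcal F_t}|\mathbf E_{q_t}f-\mathbf E_{\mathbf Q}f|.$$

### 3.2 The error within a block

**Lemma 2**

$$\frac1W\sum_{t=t_0}^{t_1-1}\Pr(e_t>4\epsilon)\le C\left(\frac{dW}{\epsilon t_1}+\frac{d\log l\,\log(Fl)}{\epsilon^4W}\right).$$

**Proof:** The list $\mathcal F_s$ is independent of the examples that test it. By Hoeffding's inequality,

$$|\mu_s(f)-\mathbf E_{\mathbf Q}f|\le\epsilon\quad\text{for all tests in the block},\tag{2}$$

except with probability $2FWe^{-2h\epsilon^2}\le1/l$.

Call $x$ *represented* if it is $T_{t_1}$-equivalent to a point of $G(T_{t_0})$. Fix $x$, condition on the unordered collection $Z'_1,\dots,Z'_{t_1}$, and choose the examples given by Lemma 1(b). The order of the collection is uniformly random. So the probability that a chosen example falls among the last $W$ is at most $2(d+1)W/t_1$. If none does, $x$ is represented. Fubini's theorem and Markov's inequality now give

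$$\mathbf Q\{(x,y):x\text{ is not represented}\}\le\epsilon,\tag{3}$$

except with probability $2(d+1)W/(\epsilon t_1)$.

Assume (2) and (3). Move each represented $x$ to a representative, and every other $x$ to a fixed point of $G(T_{t_0})$, keeping the labels. This maps $\mathbf Q$ to a distribution $q^*$ on $G$. Every listed function in the block is defined by $T_{t_1}$, so it satisfies $|\mathbf E_{q^*}f-\mathbf E_{\mathbf Q}f|\le\epsilon$. By (2), $q^*$ belongs to every $\mathcal K_t$. The sets $\mathcal K_t$ are therefore nonempty, as well as closed, convex and decreasing.

Suppose that $e_t>4\epsilon$ and $t+h<t_1$, and let $f\in\mathcal F_t$ attain $e_t$. The test of $f$ is among the constraints of $\mathcal K_{t+h}$. Thus $|\mathbf E_{q_{t+h}}f-\mathbf E_{\mathbf Q}f|\le3\epsilon$, and the total variation distance between $q_t$ and $q_{t+h}$ exceeds $\epsilon$.

Write $\operatorname{Ent}$ for entropy. Since $q_t$ maximizes entropy on the convex set $\mathcal K_t$, every $q\in\mathcal K_t$ satisfies $\operatorname{Ent}(q_t)-\operatorname{Ent}(q)\ge\mathrm{KL}(q\,\|\,q_t)$ [18]. With Pinsker's inequality, this gives

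$$\operatorname{Ent}(q_t)-\operatorname{Ent}(q_{t+h})\ge2\epsilon^2 .$$

The entropies are nonincreasing and lie in $[0,\log|G|]$. Each residue class modulo $h$ therefore contains at most $1+\log|G|/(2\epsilon^2)$ values of $t$ with $e_t>4\epsilon$. The average in the lemma is consequently at most

$$\frac1l+\frac{2(d+1)W}{\epsilon t_1}+\frac hW\left(1+\frac{\log|G|}{2\epsilon^2}\right).$$

Lemma 1(a) and $W\le l$ complete the proof. □

### 3.3 A binomial sample size

Divide the nonnegative integers into the blocks $\{iW,\dots,(i+1)W-1\}$, $i\ge0$.

**Lemma 3** *Let $N$ be binomial with standard deviation $\sigma\ge W$. If the numbers $b_t\ge0$ have average at most $b$ on every block, then $\mathbf Eb_N\le3b$.*

**Proof:** For $|\theta|\le\pi$,

$$|\mathbf Ee^{i\theta N}|\le\exp\big(-2\sigma^2\sin^2(\theta/2)\big)\le\exp(-2\sigma^2\theta^2/\pi^2).$$

Fourier inversion gives $\Pr(N=t)\le1/\sigma\le1/W$ for all $t$. These probabilities form a unimodal sequence, so its total variation is at most $2/W$. The maximum on a block is at most the mean on that block plus the variation within it. The block maxima therefore sum to at most $3/W$. The $b_t$ in each block sum to at most $Wb$, and the lemma follows. □

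## 4 Locally grown classification trees

Each internal node of a classification tree sends $x$ to the left if $x(k)\le\theta$, and to the right otherwise. Each leaf carries a label. The *cell* of a node is the set of points that reach it. It is a box, that is, a product of intervals. For a box $V$, write $\mathcal S\cap V$ for the subsequence of examples whose features lie in $V$.

**Definition 2** *A tree algorithm $M$ is local, with $A$ advice values, if there are maps $M_1,\dots,M_A$ from finite sequences of examples to classifiers such that:*

- *$M_a(T)$ is defined by $T$, for all $a$ and $T$.*
- *For every $\mathcal S$ and every cell $V$ of the resulting tree, there is an $a$ for which $c^M$ agrees on $V$ with $M_a(\mathcal S\cap V)$.*

The advice $a$ may depend on the entire training set in any way.

For examples, take any rule that labels or splits a cell using only the training points in it. Assume that each split separates those points, at one of their coordinates or at the midpoint of two.

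- **Full growth.** Recursive application of the rule is local with $A=1$. A depth limit is handled by giving the remaining depth as advice.
- **Best-first growth**, as in [1]. The leaf with the greatest gain is split next, with ties broken from left to right, and the stopping rule is arbitrary. The splits inside a cell occur in the same order as in a run on that cell alone. Their number is enough advice, so $A\le l$.
- **Cost-complexity pruning.** A branch of the smallest optimally pruned tree is the smallest optimal pruning of the corresponding full branch. These prunings are nested as the penalty varies ([4], ch. 10), so the number of leaves identifies the branch. Thus $A\le l$, even if the penalty is tuned by cross-validation on all of $\mathcal S$.

The projection histogram of [1], with a fixed label for ties and empty bins, is also local. The advice is the set of selected coordinates, so $A=2^d$.

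## 5 Application to a classification tree with continuous features

Let $M$ be local with $A$ advice values. Fix $\epsilon\le1/16$, and set

$$\gamma=\epsilon/d,\qquad m=\lfloor l/2\rfloor,\qquad W=\lfloor\sqrt{\gamma m}/2\rfloor .$$

Call the first $l-m$ training points the *pilot*, $\Pi$. This division is made only for the estimate. The tree is trained on all $l$ points.

### 5.1 Reduction to two cells

Let $\alpha_k$ and $\beta_k$ be the $\lceil\gamma(l-m)\rceil$-th smallest and largest values of coordinate $k$ in the pilot. Then $\alpha_k\le\beta_k$. Define the *core* $K=\prod_k[\alpha_k,\beta_k]$. Let $\mathcal U$ consist of the $2d$ half-spaces

$$\{x(k)>\alpha_k\},\qquad\{x(k)<\beta_k\},\qquad k=1,\dots,d.$$

Descend from the root for as long as the cell of some child contains $K$. The descent ends in one of two ways.

- It reaches a leaf. Then $c^M$ is constant on $K$.
- It reaches a split $x(k)\le\theta$ with $\alpha_k\le\theta<\beta_k$. The cells $V_1,V_2$ of the two children then cover $K$, and
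$$V_1\subset\{x(k)<\beta_k\},\qquad V_2\subset\{x(k)>\alpha_k\}.$$

The algorithm has full control over the number of training points in $V_1$ and $V_2$. It has no control over the number in a member of $\mathcal U$, and this is the count that the estimate uses.

### 5.2 The estimate

For $U\in\mathcal U$, let $N_U$ be the number of non-pilot training points in $U$. Denote them, in order, by $Z'_1,\dots,Z'_{N_U}$, and form $T_t$ as in Section 3.

Let $\mathcal F_t$ consist of the zero function and all the functions

$$f_{B,a}(x,y)=\mathbf 1\{x\in B\}\;\mathbf 1\{M_a(T_t\cap B)(x)\ne y\}.$$

Here $1\le a\le A$, and $B$ ranges over the closed boxes whose endpoints in each coordinate are values of that coordinate in $T_t$. These functions are defined by $T_t$, and one may take $F=A(2l)^{2d}+1$.

Let $q^U$ be the distribution $q_{N_U}$ computed in the block of Section 3.3 that contains $N_U$. The estimate is obtained as follows.

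- **Descent**: Carry out the descent of Section 5.1.
- **Leaf**: If it ends at a leaf labeled $y$, let $\hat R$ be the fraction of all training labels that differ from $y$, and stop.
- **Cells**: Otherwise, for $i=1,2$, let $U_i\in\mathcal U$ contain $V_i$, and let $a_i$ be advice for $V_i$. Let $B_i$ be the smallest closed box containing the training points in $V_i$. Take $f_i=f_{B_i,a_i}$ from the list $\mathcal F_{N_{U_i}}$ for $U_i$. If $V_i$ has no training points, take $B_i=\emptyset$ and $f_i=0$.
- **Output**: Set
$$\hat R=\sum_{i=1}^2\frac{N_{U_i}}m\,\mathbf E_{q^{U_i}}f_i .$$

Since $B_i\subset V_i\subset U_i$, the sequence $T_{N_{U_i}}\cap B_i$ equals $\mathcal S\cap V_i$. By locality, $f_i$ is therefore the error indicator of $c^M$ restricted to $B_i$.

### 5.3 The bound

**Theorem 1** *Let $M$ be a local tree algorithm with $A$ advice values. For every $\epsilon\in(0,1)$ there is a statistic $\hat R$ such that, for every $\mathbf P$,*

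$$\Pr(|\hat R-R|>\epsilon)\le C\,\frac{d^{5/2}\,(d\log l+\log A)\log l}{\epsilon^{9/2}\sqrt l}.$$

**Proof:** Denote the fraction on the right by $\Delta$. After rescaling $\epsilon$, it suffices to take $\epsilon\le1/16$ and prove $\Pr(|\hat R-R|>16\epsilon)\le C\Delta$ for the estimate above.

We may assume that $\Delta$ is below a small absolute constant, since otherwise the claim is trivial. Then $\gamma l$ exceeds a large multiple of $d\log l$. In particular $W\ge1$ and $\sqrt{\gamma l}/C\le W\le\sqrt{\gamma l}$.

Consider four events.

(i) *In every coordinate, the distribution function of the pilot is uniformly within $\gamma/2$ of the true one.* By the Dvoretzky–Kiefer–Wolfowitz inequality [19], this fails with probability at most $2de^{-\gamma^2l/4}$. On this event,

$$\mathbf P(X\notin K)\le3d\gamma=3\epsilon,\qquad \mathbf P(X\notin U)\ge\gamma/2\quad(U\in\mathcal U).$$

This is true even in the presence of atoms. The pilot frequency of $\{x(k)<\alpha_k\}$ is below $\gamma$, that of $\{x(k)\le\alpha_k\}$ is at least $\gamma$, and likewise at $\beta_k$.

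(ii) *Every box without training points has probability at most $\gamma$.* Boxes cut out at most $(2l+1)^{2d}$ subsets of $2l$ points. By the $\epsilon$-net bound [20], this event fails with probability at most $2(2l+1)^{2d}2^{-\gamma l/2}\le1/l$.

(iii) *Each $N_U/m$ is within $\epsilon/2$ of $p_U=\mathbf P(X\in U)$, and the training frequency of the label $1$ is within $\epsilon$ of its probability.* By Hoeffding's inequality, this fails with probability at most $(4d+2)e^{-\epsilon^2m/2}$.

Since $e^{-x}\le x^{-1/2}$, each of these three failure probabilities is at most $C\Delta$.

(iv) *No $U\in\mathcal U$ satisfies all of $p_U\ge\epsilon/2$, $N_U\ge\epsilon m$ and $e_{N_U}>4\epsilon$.* Here $e_t$ is taken with respect to $\mathbf Q=\mathbf P(\,\cdot\mid X\in U)$.

To bound the failure probability of (iv), condition on a pilot that satisfies (i), and fix $U$ with $p_U\ge\epsilon/2$. The non-pilot points in $U$ can be realized as the first $N_U$ terms of an infinite iid sequence from $\mathbf Q$. In this realization $N_U$ is binomial and independent of the sequence. Both $p_U$ and $1-p_U$ are at least $\gamma/2$, so the variance of $N_U$ is at least $\gamma m/4\ge W^2$.

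Apply Lemma 3 to

$$b_t=\Pr(e_t>4\epsilon\mid\Pi)\,\mathbf 1\{\epsilon m\le t\le m\}.$$

A block containing a nonzero $b_t$ has $\epsilon m\le t_1\le m+W$, so Lemma 2 bounds its average. Summing over the $2d$ half-spaces, the conditional probability that (iv) fails is at most

$$Cd\left(\frac{dW}{\epsilon^2m}+\frac{d\log l\,(d\log l+\log A)}{\epsilon^4W}\right)\le C\Delta .$$

The last inequality holds because $W$ is of order $\sqrt{\epsilon l/d}$.

Now assume (i)–(iv). If the descent ends at a leaf labeled $y$, then $|R-\mathbf P(Y\ne y)|\le3\epsilon$, and so $|\hat R-R|\le4\epsilon$.

Otherwise, fix $i$ and drop the subscript. If $N_U<\epsilon m$, then $(N_U/m)e_{N_U}\le\epsilon$. If $N_U\ge\epsilon m$, then (iii) gives $p_U\ge\epsilon/2$, and (iv) gives $e_{N_U}\le4\epsilon$. Since $f$ vanishes outside $U$, we have $\mathbf E_{\mathbf P}f=p_U\mathbf E_{\mathbf Q}f$. In both cases,

$$\left|\frac{N_U}m\mathbf E_{q^U}f-\mathbf E_{\mathbf P}f\right|\le\frac{N_U}m\,e_{N_U}+\left|\frac{N_U}m-p_U\right|\le4.5\,\epsilon .$$

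(If $p_U=0$, the left side is almost surely zero.)

The set $V\setminus B$ is covered by $2d$ boxes without training points. By (ii), $\mathbf E_{\mathbf P}f$ is within $2d\gamma=2\epsilon$ of the contribution of $V$ to $R$. Finally, the points outside $V_1\cup V_2$ contribute at most $3\epsilon$ to $R$. Altogether,

$$|\hat R-R|\le2(4.5\epsilon+2\epsilon)+3\epsilon=16\epsilon .\qquad\square$$

When $\log A\le Cd\log l$, solving for $\epsilon$ gives the rate stated in Section 1.2.

## 6 Application to randomized search-correct classification algorithms

### 6.1 The algorithms

An RSCCA [1] starts from a fixed classifier. At each step it selects a misclassified training point uniformly at random, and updates the classifier by a fixed function of the current classifier and that point. It stops when no training point is misclassified. It may also stop earlier, by a rule that depends only on the sequence of selections.

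I assume that the algorithm stops on every finite sample, and that its output is defined by that sample in the sense of Definition 1. The main example stores the selected points and classifies by the nearest stored point in Euclidean distance. A cap on the number of steps ensures that it stops.

A training point is *unused* if it is never selected. The unused points are not a holdout set: when the algorithm runs to the end, all of them are classified correctly, whatever the risk.

### 6.2 Changing the sample size

Attach to every example an infinite sequence of independent uniform marks, and let $\mathbf P'$ be the law of a marked example. At step $i$, select the misclassified point whose $i$-th mark is smallest. This implements the random choices, and it makes the run a symmetric function of the marked sample.

The *record* $\tau$ of a run is the sequence of distinct marked points selected, in order of first selection. Call $\tau$ *self-consistent* if the run on $\tau$ alone has record $\tau$. Call a marked point *idle* for $\tau$ if adding it to $\tau$ leaves that run unchanged. Let $u(\tau)$ be the $\mathbf P'$-probability of being idle.

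A sample containing $\tau$ has record $\tau$ exactly when $\tau$ is self-consistent and all the other points are idle. This follows by induction on the steps. Each selection is a minimum, so extra points change a selection only if one of them does so alone. The same holds for the decision that no point is misclassified.

Let $\nu$ be the measure that equals $(\mathbf P')^k$ on the self-consistent records of length $k$, for each $k$. For a sample of size $t$, the record has $\nu$-density

$$p_t(\tau)=t(t-1)\cdots(t-k+1)\,u(\tau)^{t-k},\qquad k=|\tau|\le t.\tag{4}$$

Given the record, the other $t-k$ points are iid from $\mathbf P'$ conditioned on being idle. Counting arguments of this type are familiar from compression bounds such as [13].

Fix an integer $r$ with $\log^2l\le r\le l$, and put $W=\lfloor\sqrt r/\log l\rfloor$.

**Lemma 4** *Outside an event of probability at most $1/l$, the following holds. If the run on $\mathcal S$ leaves at least $r$ points unused, then its record satisfies $p_l(\tau)\le e^4p_{l-j}(\tau)$ for all $0\le j<W$.*

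**Proof:** Put $J=\lceil\sqrt r\rceil$. The ratio $p_{l+J}(\tau)/p_l(\tau)$ has expectation at most $1$. It is therefore at most $l$, except with probability $1/l$. Assume this bound, and assume $k\le l-r$. Then $u(\tau)>0$ almost surely.

By (4), for $t>k$,

$$\rho_t=\frac{p_t(\tau)}{p_{t-1}(\tau)}=u(\tau)\,\frac t{t-k}.$$

These ratios are nonincreasing in $t$, so $\rho_{l+J}\le l^{1/J}$. Since $\log l>2$, we have $W\le r/2$ and $J+W\le3\sqrt r$. Hence, for $l-W<t\le l$,

$$\frac{\rho_t}{\rho_{l+J}}\le\frac{l+J-k}{l-W-k}\le1+\frac{J+W}{r-W}\le1+\frac6{\sqrt r}.$$

Multiplying $j<W$ of the ratios $\rho_t$ gives

$$\frac{p_l(\tau)}{p_{l-j}(\tau)}\le l^{W/J}\left(1+\frac6{\sqrt r}\right)^W\le e\cdot e^3.\qquad\square$$

### 6.3 The estimate and the bound

- **Run**: Run the algorithm on the marked training set. If fewer than $r$ points are unused, set $\hat R=1$ and stop.
- **Deletion**: Draw $j$ uniformly from $\{0,\dots,W-1\}$. Delete $j$ randomly chosen unused points, and put the remaining $l-j$ points in random order.
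- **Lists**: Let $\mathcal F_t$ contain only the error indicator of the classifier obtained by running the algorithm on the first $t$ of these points, with their marks.
- **Output**: Compute $q_{l-j}$ as in Section 3.1, with $\Pi$ empty, $t_0=l-W+1$ and $t_1=l+1$. Let $\hat R$ be the error rate of $c^M$ under $q_{l-j}$.

**Theorem 2** *Let $M$ be an RSCCA as in Section 6.1. For every $\epsilon\in(0,1)$ and every integer $1\le r\le l$ there is a randomized statistic $\hat R$ such that, for every $\mathbf P$,*

$$\Pr\big(|\hat R-R|>\epsilon\text{ and at least }r\text{ points are unused}\big)\le C\,\frac{d\log^3l}{\epsilon^4\sqrt r}.$$

**Proof:** The claim is trivial if $r<\log^2l$. Otherwise, it suffices to prove it for the estimate above with threshold $4\epsilon$.

Deleting unused points and reordering the sample do not change the run. So the only member of $\mathcal F_{l-j}$ is the error indicator of $c^M$, and $|\hat R-R|$ is the value of $e_{l-j}$ on the shortened sample.

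Given $j$ and the record, the shortened sample has the same conditional law as an iid sample of size $l-j$ with that record. In both cases the remaining points are iid idle points and the order is uniformly random. By Lemma 4, the probability in question is at most

$$\frac1l+\frac{e^4}W\sum_{j=0}^{W-1}\Pr\nolimits_{\text{iid}}(e_{l-j}>4\epsilon).$$

Apply Lemma 2 with $F=1$, $t_1=l+1$ and $\sqrt r/(2\log l)\le W\le\sqrt r$. □

Thus $\hat R+\epsilon$ is a valid UCB, at the level given by the theorem, however many points are used. In fixed dimension, a polylogarithmic number of unused points is enough to make it sharp.

## 7 Application to an exhaustive search

This section shows that Theorems 1 and 2 are not instances of a fact about all algorithms. Hiding the risk in a linear system with exactly as many equations as unknowns is an idea of [9]. A tree with at most $l$ leaves needs an extra device, because many training points share a leaf. The construction below arranges for every training point to supply exactly one equation, even when its label is already known.

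**Theorem 3** *Let $d=1$. For every sufficiently large $l$ there is an algorithm $M$ with the following properties.*

- *It returns a tree of minimal training error, with the fewest leaves among such trees. Its thresholds are training values or midpoints of two training values.*
- *For every statistic $\hat R$, possibly randomized, some $\mathbf P$ gives $\mathbf E|\hat R-R|\ge1/200$.*

**Proof:** Let $I_j=[j^2,j^2+1)$ for $j=1,\dots,l$. Identify $v\in\mathbb F_2^l$ with an integer in $[0,2^l)$. Encode a triple $(j,v,w)$, where $w$ is a bit, as

$$x=j^2+\frac{2v+w}{2^{l+1}}\in I_j .$$

Let $a_1,\dots,a_l\in\mathbb F_2^l$ be independent and uniform. They are known to the algorithm and to the statistic, and they will be fixed at the end.

*Two priors on $\mathbf P$.* Under both priors, the components $j$ and $v$ of an example are independent and uniform.

- Under prior 0, each interval has an independent fair label, and $w$ is a fresh fair bit for each example.
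- Under prior 1, a uniform $s\in\mathbb F_2^l$ and independent fair bits $b_1,\dots,b_l$ are drawn once. An example then has $y=\langle a_j,s\rangle$ and $w=\langle v,s\rangle+b_j$, modulo 2.

*The algorithm.* On samples that neither prior can produce, return any tree with the first property. Otherwise, form $l$ equations in $s$. The first training point in $I_j$, with components $v',w'$ and label $y$, supplies $\langle a_j,s\rangle=y$. Each later point in $I_j$ supplies $\langle v+v',s\rangle=w+w'$. Let $E$ be the event that the $l$ coefficient vectors are linearly independent. Let $\hat s$ be the solution on $E$, and $0$ otherwise.

A smallest consistent tree has exactly one threshold between each two neighboring training points with different labels. Call $I_j$ *special* if such a pair lies in $I_{j-1}$ and $I_{j+1}$.

Put each threshold at the left point of its pair, with one exception. If the pair surrounds a special $I_j$, and the left label equals $\langle a_j,\hat s\rangle$, put the threshold at the midpoint. That midpoint lies in $[j^2+1,j^2+2)$, between $I_j$ and $I_{j+1}$. Consequently every special interval is classified as $\langle a_j,\hat s\rangle$. Every other unoccupied interval receives a label that depends on $\mathcal S$ alone.

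*The priors agree on $E$.* Given the intervals of the training points, the coefficient vectors are independent and uniform. So $E$ is independent of those intervals, and

$$\Pr(E)=\prod_{i=1}^l(1-2^{-i})>0.288 .$$

Condition on $a=(a_j)$ and on all the components $j$ and $v$, and suppose that $E$ holds. Under prior 1, the right sides of the equations are independent fair bits. So are the bits $w'$, independently of the right sides, because of the $b_j$. The same is true under prior 0, and these bits determine the sample. Hence, on $E$, the pair $(a,\mathcal S)$ has the same law under both priors.

Let $R_i(a,\mathcal S)$ be the conditional mean of $R$ under prior $i$. Jensen's inequality and the triangle inequality give, for every statistic,

$$\mathbf E_0\big(|\hat R-R|\,\big|\,a\big)+\mathbf E_1\big(|\hat R-R|\,\big|\,a\big)\ge\mathbf E\big(\mathbf 1_E\,(R_0-R_1)\,\big|\,a\big).\tag{5}$$

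*The risks differ.* Average the right side of (5) over $a$, and consider the three kinds of interval.

An occupied interval has a known label and contains at most one threshold. The fraction of its mass to the left of that threshold depends on the law of $w$ only through one value of $v$. The occupied intervals therefore contribute at most $2^{-l}$ in absolute value.

An unoccupied interval that is not special has conditional error rate $1/2$ under prior 0. Under prior 1 its label is $\langle a_j,\hat s\rangle$. Given $\mathcal S$ and the vectors of the occupied intervals, $a_j$ is uniform. So the mean error rate is again $1/2$, unless $\hat s=0$, which has probability $2^{-l}$ given $E$. These intervals also contribute at most $2^{-l}$ in absolute value.

A special interval has conditional error rate $1/2$ under prior 0, and $0$ under prior 1. For $1<j<l$, the probability given $E$ that $I_j$ is special is

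$$\tfrac12\left[(1-\tfrac1l)^l-2(1-\tfrac2l)^l+(1-\tfrac3l)^l\right]\longrightarrow\tfrac12e^{-1}(1-e^{-1})^2>0.073 .$$

The average of the right side of (5) is thus at least $0.288\cdot0.073/2-o(1)$, which exceeds $1/100$ for large $l$. Fix an $a$ for which the right side exceeds $1/100$. For every statistic, one of the two priors then gives mean error above $1/200$, and so does some $\mathbf P$ in its support. □

## 8 Conclusions

A locally grown classification tree has a distribution-free confidence interval for its risk whose width tends to zero, however much the tree overfits. The same holds for search-correct algorithms whose classifiers are defined by the sample, once enough training points are left unused. Neither the form of the classifier nor its size accounts for this, since an exhaustive search can return a smallest consistent tree whose risk cannot be estimated. The tie-breaking rule in that example is contrived. It shows that locality cannot simply be dropped, and it does not show that every exhaustive search fails.

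The bounds are not yet practical. The tree estimate solves a convex program of size $A\,l^{O(d)}$, and its guarantee needs $l$ to exceed a power of $d$. I do not know the best exponent of $l$, or whether the dependence on $d$ can be made logarithmic for the standard splitting criteria.
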